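# Identification with quasi-IVs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Bruneel-Zupanc and Beyhum (2024), by which two complementary quasi-instrumental variables (quasi-IVs) globally identify a quantile model with rank invariance and a discrete endogenous treatment. We measure the error of a candidate solution in ranks and write it as the solution of an exact linear system. The quantiles at which the error vanishes are precisely those at which this system has full column rank. They therefore form a set that is both closed and open, and this set contains zero. No local uniqueness result, differential equation or separately identified starting value is needed. An example shows that the theorem depends on how selection probabilities are defined at points of zero density.

## 1 Introduction

Researchers who study the effect of a treatment $D$ (e.g., training) on an outcome $Y$ (e.g., wages) often lack an instrument that is both exogenous and excluded. Bruneel-Zupanc and Beyhum (2024), hereafter BB, show that these two requirements can be divided between two variables. An *excluded quasi-IV* $Z$ stays out of the outcome equation but may depend on the unobservable $U$. An *exogenous quasi-IV* $W$ is independent of $U$ given $Z$ but may enter the outcome equation. Their main result, Theorem 1, concerns a quantile model with discrete $D$. It states that the model is globally identified when a matrix of selection probabilities has full column rank at every quantile.

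The difficulty is that the identifying equations are nonlinear, while the rank condition describes them only at the true parameter. In this paper, we bridge that gap using only the fundamental theorem of calculus and the connectedness of $[0,1]$.

The idea is the following. Subtracting the equations of the true model from those of a candidate gives an exact identity $A(u)x(u)=0$. Here $x(u)$ is the candidate's error at quantile $u$, and $A(u)$ is a continuous matrix of averaged densities. If $A(u)$ has full column rank, the error is zero. Conversely, if the error is zero, there is nothing to average, and relevance gives $A(u)$ full column rank. Having zero error is a closed condition on $u$, and having full rank is an open one. Since the two coincide, they hold at all quantiles or at none. They hold at $u=0$ because probabilities are nonnegative.

**Related literature.** Chernozhukov and Hansen (2005, 2013) obtain global identification with a valid IV one quantile at a time, by restricting the Jacobian over a whole region. The insight that full rank along the true quantile path suffices is found in Feng (2024, Lemma 3.1 of the arXiv version), who propagates local uniqueness from a known starting point. BB follow a similar route, and these two proofs are the closest to ours. Bruneel-Zupanc (2025) instead differentiates the identifying equations of a related model and studies the resulting differential system. That method also handles isolated rank deficiencies, which we do not consider.

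We keep from these papers the principle of treating all quantiles together, and our tools are classical. Comparing a candidate with the truth on the scale of the unobservable is standard (e.g., Torgovitsky, 2015). The averaged density is the integral form of the mean value theorem. It is used for continuous treatments by Chernozhukov and Hansen (2005) and in BB's Theorem 2, where injectivity of the averaged operator is *assumed* for all candidates. Our simplification is to notice that, with discrete $D$, this injectivity is *equivalent* to agreement with the truth, so that connectedness delivers both at once.

**Outline.** Section 2 presents the model and the theorem. Section 3 illustrates the role of points of zero density, and Section 4 concludes. Complete proofs are in the Appendix. They use no result from the papers above.

## 2 Quantile model with rank invariance

### 2.1 The model

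The variables $D$, $W$ and $Z$ have finite supports $\mathcal D$, $\mathcal W$ and $\mathcal Z$. Every pair $(w,z)$ has positive probability, so that one can condition on it. The potential outcomes satisfy

$$
Y_{dw}=h_{dw}(U),\qquad U\sim\mathcal U[0,1],\qquad U\perp\!\!\!\perp W\mid Z, \tag{1}
$$

where each $h_{dw}=h(d,w,\cdot):[0,1]\to\mathbb R$ is strictly increasing. The data reveal the law of $(Y,D,W,Z)$, with $Y=Y_{DW}$. In particular, they reveal

$$
\pi_z=\mathbb P(Z=z),\qquad G_{dwz}(y)=\mathbb P(Y\le y,\,D=d\mid W=w,Z=z).
$$

The unknowns are $h$ and the distribution functions $F_z(u)=\mathbb P(U\le u\mid Z=z)$.

### 2.2 Identification of the model

#### 2.2.1 System of equations

Because $h_{dw}$ is strictly increasing,

$$
Q_{dwz}(u):=\mathbb P(U\le u,\,D=d\mid W=w,Z=z)=G_{dwz}(h_{dw}(u)).
$$

Summing over $d$ and using (1) gives, for all $u\in[0,1]$, $w\in\mathcal W$ and $z\in\mathcal Z$,

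$$
\sum_d G_{dwz}(h_{dw}(u))=F_z(u),\qquad \sum_z\pi_zF_z(u)=u. \tag{2}
$$

Every structure that satisfies (1) and generates the same data solves this same system. Identification thus follows from uniqueness of its solution.

#### 2.2.2 Identification with discrete $D$

The first assumption collects conditions (i) and (iv) of BB's Theorem 1.

**Assumption 2.1 (Smoothness).** *Each $h_{dw}$ is continuously differentiable on $[0,1]$, and each $G_{dwz}$ is continuously differentiable on $[h_{dw}(0),h_{dw}(1)]$.*

Derivatives at endpoints are one-sided. By the chain rule, $Q_{dwz}$ has a continuous derivative $q_{dwz}\ge0$ on $[0,1]$. Differentiating (2) shows that $U$ has a continuous density $f_z=F_z'$ given $Z=z$, with

$$
\sum_d q_{dwz}(u)=f_z(u),\qquad \sum_z\pi_zf_z(u)=1. \tag{3}
$$

The selection probabilities $\mathbb P(D=d\mid U=u,W=w,Z=z)$ are the ratios

$$
p_{dwz}(u)=\frac{q_{dwz}(u)}{f_z(u)},\qquad\text{with } 0/0=0. \tag{4}
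$$

The convention is irrelevant when every $f_z$ is positive, and it spares us from assuming this. BB's printed text does not discuss zero densities, but the same convention appears in a commented-out passage of their source file. We return to it in Section 3.

For an array $r=(r_{dwz})$, let $M[r]$ be the matrix of the linear map

$$
(a,b)\ \longmapsto\ \Big(\big(\textstyle\sum_d r_{dwz}\,a_{dw}-b_z\big)_{w,z}\,,\ \sum_z\pi_zb_z\Big),
\qquad a\in\mathbb R^{\mathcal D\times\mathcal W},\ b\in\mathbb R^{\mathcal Z}.
$$

BB's matrix $M(u)$ is $M[p(u)]$, and the next assumption is their relevance condition.

**Assumption 2.2 (Relevance).** *For every $u\in[0,1]$, the matrix $M[p(u)]$ has full column rank.*

**Theorem 1 (Identification).** *Let (1) and Assumptions 2.1 and 2.2 hold. If $(\tilde h,\tilde F)$ solves (2) and each $\tilde h_{dw}:[0,1]\to\mathbb R$ is continuous, then $\tilde h=h$ and $\tilde F=F$. Hence the law of $(Y,D,W,Z)$ identifies $h$ and the distribution of $U$ given $Z$.*

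The proof is in Appendix A. This is BB's Theorem 1, for supports of any finite size. We have omitted their conditions (ii) and (iii), which ask that $U$ have a continuous law given $Z$ and a positive density given $W$, because both follow from (3). BB's proof compares the truth with continuous candidates having the same value at $u=0$. Our candidates may start anywhere, and they need not be monotone, differentiable or satisfy a rank condition.

Continuity of the candidate can also be exchanged for monotonicity. This covers every competing structure allowed by (1).

**Corollary 1.** *Let (1) and Assumptions 2.1 and 2.2 hold. If $(\tilde h,\tilde F)$ solves (2) and each $\tilde h_{dw}$ is nondecreasing, then $\tilde F=F$ on $[0,1]$ and $\tilde h=h$ on $(0,1)$.*

The proof is in Appendix B. The endpoints must be left out here, since lowering $h_{dw}(0)$ or raising $h_{dw}(1)$ does not change the data.

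**Comparison with the original proof.** BB proceed in three steps.

1. They identify $h_{dw}(0)$ from the conditional support of $Y$. We obtain the starting point from system (2) itself.
2. They compute the Jacobian in outcome units and factor it by differentiating $h_{dw}^{-1}$. In rank units this computation disappears. What remains is a short linear algebra step, which also corrects the factorization: BB write $q_{dwz}$ as $p_{dwz}$ times the density of $U$ given $W$, whereas (1) gives the density of $U$ given $Z$.
3. They locate a first point of departure, construct a ball around it on which the Jacobian keeps its rank, and derive a contradiction from a mean value equality. That equality does not hold for general vector-valued maps, although a local injectivity theorem would repair the step. We replace the whole step by the set identity (6) below.

## 3 Illustration: points of zero density

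When $f_z$ vanishes only at isolated points, one might define the selection probabilities there by continuity rather than by (4). With that definition the theorem would be false, even under BB's conditions (ii) and (iii).

**Proposition 1.** *There are two structures with $|\mathcal D|=|\mathcal W|=2$ and $|\mathcal Z|=3$ that generate the same law of $(Y,D,W,Z)$ and have the following properties.*

*(a) Both satisfy (1) and Assumption 2.1, with $U$ independent of $W$ and every $f_z$ positive on $(0,1)$.*

*(b) In both, $M[p(u)]$ extends continuously from $(0,1)$ to $[0,1]$, and the extension has full column rank everywhere.*

*(c) The treatment effect $h_{21}-h_{11}$ is negative on $(0,1)$ in the first structure and positive on $(0,1)$ in the second.*

The construction is in Appendix C. It shows that a group with zero density at a given rank cannot be counted towards relevance at that rank. This is what (4) expresses.

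## 4 Conclusion

We have derived global identification with quasi-IVs and a discrete treatment from one equivalence: a candidate agrees with the truth at a quantile exactly when the linear system comparing the two has full rank. The argument relies on having finitely many unknowns at each quantile, since injectivity is not an open condition for general operators. It therefore does not replace the completeness assumptions used with continuous treatments.

# Appendix

## A Proof of Theorem 1

*Step 1: $M[q(u)]$ has full column rank.* Fix $u$, drop it from the notation, and suppose that $M[q](a,b)=0$. For $c\in\mathbb R$, the sum

$$
\beta_z=\sum_d p_{dwz}(a_{dw}-c)
$$

equals $b_z/f_z-c$ if $f_z>0$ and equals $0$ otherwise, so it does not depend on $w$. Some $f_z$ is positive by (3), so we can choose $c$ such that $\sum_z\pi_z\beta_z=0$. Then $M[p](a-c\mathbf 1,\beta)=0$, and Assumption 2.2 gives $a=c\mathbf 1$. By (3), $b_z=cf_z$ and $0=\sum_z\pi_zb_z=c$. Hence $(a,b)=0$.

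*Step 2: uniqueness.* Extend $h_{dw}^{-1}$ continuously to $\mathbb R$, by $0$ on the left and $1$ on the right, so that $G_{dwz}=Q_{dwz}\circ h_{dw}^{-1}$ on $\mathbb R$. Let $t_{dw}=h_{dw}^{-1}\circ\tilde h_{dw}$, a continuous map from $[0,1]$ to itself. System (2) for the candidate reads

$$
\sum_d Q_{dwz}(t_{dw}(u))=\tilde F_z(u),\qquad \sum_z\pi_z\tilde F_z(u)=u. \tag{5}
$$

Define

$$
a_{dw}(u)=t_{dw}(u)-u,\qquad b_z(u)=\tilde F_z(u)-F_z(u),\qquad
\bar q_{dwz}(u)=\int_0^1 q_{dwz}\big(u+s\,a_{dw}(u)\big)\,ds.
$$

The functions $a$ and $\bar q$ are continuous, and $Q_{dwz}(t_{dw}(u))-Q_{dwz}(u)=\bar q_{dwz}(u)\,a_{dw}(u)$. Subtracting (2) from (5) therefore gives

$$
M[\bar q(u)]\,\big(a(u),b(u)\big)=0.
$$

If $M[\bar q(u)]$ has full column rank, then $a(u)=0$. Conversely, if $a(u)=0$, then $\bar q(u)=q(u)$, and $M[\bar q(u)]$ has full column rank by Step 1. Thus

$$
S:=\{u:\ a(u)=0\}=\{u:\ M[\bar q(u)]\text{ has full column rank}\}. \tag{6}
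$$

By the first description $S$ is closed in $[0,1]$, and by the second it is open.

At $u=0$, (5) gives $\sum_{d,z}\pi_zQ_{dwz}(t_{dw}(0))=0$ for each $w$, so all these nonnegative terms vanish. Since $M[q(0)]$ has no zero column, each $(d,w)$ has some $z$ with $q_{dwz}(0)>0$, and then $Q_{dwz}>0$ on $(0,1]$. Hence every $t_{dw}(0)$ is zero, that is, $0\in S$.

By connectedness, $S=[0,1]$, so $a$ and $b$ vanish identically. This gives $\tilde F=F$ and $h_{dw}^{-1}(\tilde h_{dw}(u))=u$ for all $u$. Therefore $\tilde h_{dw}=h_{dw}$ on $(0,1)$, and on $[0,1]$ by continuity. $\blacksquare$

## B Proof of Corollary 1

Apart from its last sentence, Appendix A uses the continuity of $\tilde h_{dw}$ only through that of $t_{dw}$. It is thus enough to show that $t_{dw}$ is continuous.

Let $K_{dw}=\sum_z\pi_zQ_{dwz}$. No column of $M[q(u)]$ is zero, so $K_{dw}'>0$ on $[0,1]$, and $K_{dw}$ has a continuous inverse on its range. By (5),

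$$
\sum_dK_{dw}(t_{dw}(u))=u\qquad\text{for each } w.
$$

Every summand is nondecreasing in $u$, so every summand is 1-Lipschitz. Composing with $K_{dw}^{-1}$ shows that $t_{dw}$ is continuous. $\blacksquare$

## C Proof of Proposition 1

*Construction.* Let $Z$ be uniform on $\{1,2,3\}$. Given $Z=z$, let $T$ have density $k_z$ on $[0,1]$, where

$$
k_1(x)=2x,\qquad k_2(x)=2(1-x),\qquad k_3(x)=1.
$$

Unconditionally, $T$ is uniform. Let $W$ and $B$ be uniform on $\{1,2\}$, with $W$, $B$ and $(T,Z)$ mutually independent.

The map $\alpha(x)=x/(2-x)$ is a smooth bijection of $[0,1]$, with $\alpha'(x)=2/(2-x)^2>0$. Set $X=T$ if $B=1$ and $X=\alpha^{-1}(T)$ if $B=2$. The distribution function of $X$ is $H(x)=(x+\alpha(x))/2$. Thus $U=H(X)$ is uniform, and $(U,Z)$ is independent of $W$.

The first structure has

$$
h_{11}=h_{12}=h_{22}=H^{-1},\qquad h_{21}=\alpha\circ H^{-1}.
$$

When $W=1$, set $D=B$, which gives $Y=T$. When $W=2$, set $D=1$ if $Z\in\{1,2\}$ and $D=2$ if $Z=3$, which gives $Y=X$.

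The second structure exchanges $h_{11}$ and $h_{21}$, and sets $D=3-B$ when $W=1$. Everything else is unchanged. Given $W=1$, both structures have $Y=T$, with $D$ a fair coin independent of $(T,Z)$. Given $W=2$, they coincide. They therefore generate the same law of the observables. Property (c) holds because $\alpha(x)<x$ on $(0,1)$.

*Property (a).* All the $h_{dw}$ are smooth increasing bijections of $[0,1]$. Given $Z=z$, the variables $T$ and $X$ have the continuous densities $k_z$ and $(k_z+(k_z\circ\alpha)\alpha')/2$ on $[0,1]$. Hence Assumption 2.1 holds. Moreover,

$$
f_z(H(x))=\frac{k_z(x)+k_z(\alpha(x))\,\alpha'(x)}{1+\alpha'(x)},
$$

so the only zeros of these densities are $f_1(0)$ and $f_2(1)$.

*Property (b).* In the first structure, for $x\in(0,1)$, the odds of $D=2$ against $D=1$ given $U=H(x)$, $W=1$ and $Z=z$ are $k_z(\alpha(x))\alpha'(x)/k_z(x)$. For $z=1,2,3$, they equal

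$$
\frac{2}{(2-x)^3},\qquad \frac{4}{(2-x)^3},\qquad \frac{2}{(2-x)^2}.
$$

In the second structure they are the reciprocals. At $W=2$ the selection probabilities are constant on $(0,1)$. In either structure, then, $p$ has a continuous extension $p^*$ from $(0,1)$ to $[0,1]$, and $p^*_{211}(u)\neq p^*_{212}(u)$ for all $u\in[0,1]$.

Suppose that $M[p^*(u)](a,b)=0$. The rows with $w=2$ give $a_{12}=b_1=b_2$ and $a_{22}=b_3$. The rows with $w=1$ give

$$
a_{11}+p^*_{21z}(u)\,(a_{21}-a_{11})=b_z,\qquad z=1,2,3.
$$

Comparing $z=1$ with $z=2$ yields $a_{21}=a_{11}$. All coordinates of $(a,b)$ are then equal, and the last row makes them zero. This proves (b). $\blacksquare$

The example is consistent with Theorem 1. Under (4), the equality $f_1(0)=0$ makes the two rows of $M[p(0)]$ with $z=1$ identical. This $7\times7$ matrix is then singular, so Assumption 2.2 fails.
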